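# Distribution-free feature screening with kernel knockoffs

Claude

*Autonomous unpublished manuscript*

## Abstract

The kernel knockoff filter of Poignard et al. (2022) controls the false discovery rate (FDR) when exact knockoffs are available and screening has kept every active feature. We remove both requirements. For $p$ features with $K$ levels and an arbitrary unknown joint law, at most $k$ of which are active, we construct a kernel procedure that makes no false discovery with probability at least $1-\alpha$. Let $N=K^k$ and $t\asymp k\log(ep/k)+\log(1/\alpha)$. The procedure finds all features whose conditional kernel signal is at least $\Delta$ once

$$n\gtrsim \frac t\Delta+\min\Big\{\frac{N^{7/8}t^{1/8}}{\Delta},\ \frac{N^{6/7}t^{1/7}}{\Delta^{8/7}}\Big\}.$$

No marginal signal is needed, and $n$ can be far smaller than the number $N$ of regression parameters. Among all procedures that control the FDR, the signal threshold is minimax optimal for fixed $k$, and optimal within a factor $k^{1/8}$ in general. The upper bounds extend to continuous features with any law under a known continuity bound on the regression.

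## 1 INTRODUCTION

Feature screening reduces a large collection of predictors to a short list. Fan and Lv (2008) introduced the sure independence screening (SIS) property, under which the list contains all active features with high probability. Li et al. (2012) and Liu et al. (2022) established it for model-free association measures. Poignard et al. (2022) did so for a rank measure, the Hilbert–Schmidt Independence Criterion (HSIC) and the conditional Maximum Mean Discrepancy (cMMD). These results assume that every active feature has a marginal signal.

False discoveries are usually treated in a second step by knockoffs (Barber and Candès, 2015; Candès et al., 2018). Theorem 4.2 of Poignard et al. (2022), following Barber and Candès (2019) and Liu et al. (2022), bounds the FDR conditionally on the success of screening. It also needs exact knockoffs, and hence information about the feature law. Huang and Janson (2020) reduce this information to a model, such as a Markov field with a known graph. More recently, Cheng et al. (2026) obtained asymptotic control for marginal screening under weak dependence. Nir and Keinan (2026) proposed a repeated two-step filter without an FDR guarantee.

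Other work dispenses with marginal signals. Comminges and Dalalyan (2012) determine conditions for consistent selection under a known design density. The forward methods of Azadkia and Chatterjee (2021) and Huang et al. (2022) require that an insufficient set can be improved by a single feature, and they do not control false discoveries.

The two results closest to ours come from property testing. For a noiseless Boolean response and any feature law, Beretta et al. (2025) show that the sample size for feature selection grows like $N^{1/2}$. Canonne et al. (2018) find the exponents $6/7$ and $7/8$ for testing the independence of two binary variables given one specified variable with $N$ values.

We make three contributions. We control false discoveries in finite samples without a screening event or a model for the features. We prove sure screening for the same procedure without marginal signals. We also prove a lower bound that identifies the optimal signal strength. It turns out that finding the whole active set has the same exponents as the single test of Canonne et al. (2018), and is polynomially harder than in the noiseless case. To our knowledge, no selection guarantee with $n\ll N$ was known for noisy responses and arbitrary feature laws.

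These gains have a cost. The procedure needs an upper bound $k$ on the sparsity and examines $O(p^{2k})$ pairs of subsets. We prove optimality for categorical features only.

Section 2 sets out the model. Section 3 defines the procedure and gives its SIS property. Section 4 treats the FDR and optimality, and Section 5 gives examples. The proofs are in the Supplementary Material.

## 2 FRAMEWORK

We observe $n\ge4$ independent copies $(Y^i,X^i)$ of $(Y,X)$, where $X=(X_1,\dots,X_p)$. The active set $\mathcal S$ satisfies $Y\perp X\mid X_{\mathcal S}$. If several sets have this property, our results apply to each one that satisfies Assumption 1 below. The FDR of a selection $\widehat{\mathcal S}$ is the expectation of

$$\mathrm{FDP}_{\mathcal S}=|\widehat{\mathcal S}\setminus\mathcal S|/(|\widehat{\mathcal S}|\vee1).$$

Let $\phi$ be a bounded kernel on the response space, with a measurable feature map $\Phi$ into a separable Hilbert space $\mathcal H$. We scale it so that $\|\Phi(y)-\Phi(y')\|\le1$, and write $m(x)=\mathbb E[\Phi(Y)\mid X=x]$.

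The range of each feature is divided into at most $K\ge2$ fixed bins. For a categorical feature, the bins are its levels. Two points lie in the same *$A$-cell* if they fall in the same bin for every coordinate in $A$.

**Assumption 1.** *For known numbers $1\le k\le p$ and $b\ge0$, we have $|\mathcal S|\le k$, and $\|m(x)-m(x')\|\le b$ whenever $x$ and $x'$ lie in the same $\mathcal S$-cell.*

For categorical features $b=0$, so only sparsity is assumed. For continuous features, conditional independence cannot be tested without some restriction (Shah and Peters, 2020).

Put $\mathcal A=\{A\subseteq\{1,\dots,p\}:|A|\le k\}$, $N=K^k$ and $M=n\wedge N$. We measure the signal of feature $j$ by

$$\omega_j=\min_{A\in\mathcal A,\ j\notin A}\mathbb E\big\|m(X)-\mathbb E[m(X)\mid X_A]\big\|^2,\qquad \mathcal S(\Delta)=\{j:\omega_j\ge\Delta\}.$$

This is the smallest loss of squared cMMD (Ke and Yin, 2020) caused by excluding $j$, with the features as conditioning variables. It lies in $[0,1]$ and vanishes outside $\mathcal S$. For categorical features with full support and a characteristic kernel, it is positive exactly when the law of $Y$ given $X$ depends on $X_j$.

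## 3 SCREENING PROCEDURE

### 3.1 Cell knockoffs

We challenge each candidate $A\in\mathcal A$ for the active set with each competitor $B\in\mathcal A$.

(i) Divide every $B$-cell containing at least two observations into groups of size two or three, in index order. Independently draw one member uniformly from each group. The drawn observations form the test set $\mathcal T_B$, and the other group members are reference observations. Each cell has at least as many reference as test observations.

(ii) For $i\in\mathcal T_B$, let $h_i$ be the mean of $\Phi(Y^l)$ over the reference observations $l$ in the $B$-cell of $i$. Measure the association between $Y$ and $X_B$ by $\sum_{i\in\mathcal T_B}\langle\Phi(Y^i),h_i\rangle$.

(iii) Form a knockoff sample by permuting the feature vectors of the test observations uniformly within $A$-cells. Subtract the expected association of this sample from that of the original.

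Let $\Pi_A$ be the orthogonal projection on $\mathcal H^{\mathcal T_B}$ that centres within $A$-cells. The normalized difference in step (iii) is

$$\widehat W(A,B)=\frac{\sum_{i\in\mathcal T_B}\langle\Phi(Y^i),(\Pi_Ah)_i\rangle}{\|\Pi_Ah\|},$$

with $0/0=0$. It can be computed from the values $\phi(Y^i,Y^l)$ without drawing permutations. We then set

$$\widehat\omega_j=\min_{A\in\mathcal A,\ j\notin A}\ \max_{B\in\mathcal A}\widehat W(A,B),\qquad \widehat{\mathcal S}^{\lambda}=\{j:\widehat\omega_j>\lambda\}.$$

These knockoffs replace the whole block $X_{A^c}$ and need not be pairwise exchangeable. Permutation within cells is classical (Rosenbaum, 1984). Learning a test direction on separate observations is the approach of Lundborg et al. (2024), and intersecting the unrejected candidate sets is that of Peters et al. (2016).

### 3.2 Sure screening

The difficulty is that most observations may be alone in their cells. Moreover, a generic conditional independence test would need repeated observations in the joint table of $(X_A,X_B)$, which has up to $N^2$ cells.

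Our statistic instead uses chains of four observations. Two of them share an $A$-cell, and each of these has a companion in its $\mathcal S$-cell. The next lemma shows that every feature law produces enough informative chains.

**Lemma 3.1.** *There is a universal $c_0\in(0,1]$ with the following property. Under Assumption 1, suppose that $A\in\mathcal A$ satisfies $\mathbb E\|m(X)-\mathbb E[m(X)\mid X_A]\|^2\ge\Delta>0$, and that $b^2\le\Delta/2$. Put $\mathbf m=(m(X^i))_{i\in\mathcal T_{\mathcal S}}$ and $J=n\Delta\,(1\wedge n\Delta/N)^3$. Then*

$$\mathbb P\big(\|\Pi_A\mathbf m\|^2<c_0J\big)\le2e^{-c_0J}.$$

**Theorem 3.2.** *There is a universal $c_1\in(0,1]$ with the following property. For $0<\Delta\le1$, let*

$$I=\min\Big\{n\Delta,\ \frac{(n\Delta)^8}{N^6M}\Big\}.$$

*Under Assumption 1, if $\lambda^2\vee nb^2\le c_1I$, then*

$$\mathbb P\big(\mathcal S(\Delta)\subseteq\widehat{\mathcal S}^\lambda\big)\ge1-5|\mathcal A|e^{-c_1I}.$$

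Two comments relate this to marginal screening.

(i) For categorical features with $\Delta=n^{-\kappa}$ and $N\le n^{1-\kappa}$, the exponent is $n^{1-\kappa}$ for every $0\le\kappa<1$. Poignard et al. (2022) obtain $n^{1-2\kappa}$ for marginal signals with $\kappa<1/2$.

(ii) Suppose $X_j$ is independent of the other features, and let $\psi$ be a bounded kernel on its range. The Jensen and Cauchy–Schwarz inequalities give

$$\omega_j\ge\mathbb E\|\mathbb E[m(X)\mid X_j]-\mathbb Em(X)\|^2\ge\mathrm{HSIC}(Y,X_j)/\|\psi\|_\infty.$$

Our signal condition is then weaker than the marginal one, and it includes pure interactions. For dependent features the two conditions are not comparable. A marginal signal cannot suffice for controlled selection there, because an inactive near-copy of a feature shares it.

## 4 OPTIMAL SCREENING AND FDR

The two-step filter selects a set $\widehat{\mathcal S}_0$ of size $s_0$ on one subsample. It applies knockoff+ on the other, with statistics $W_j=\widehat{\mathrm D}(\mathbf Y,\mathbf X_j)-\widehat{\mathrm D}(\mathbf Y,\widetilde{\mathbf X}_j)$ for an association measure $\widehat{\mathrm D}$. Its guarantee is conditional on $\mathcal E=\{\mathcal S\subseteq\widehat{\mathcal S}_0\}$.

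This conditioning cannot simply be deleted. Let $Y=(X_1+\dots+X_4)/2$, and add $s_0\ge1/\alpha$ inactive features $(Y+G_j)/\sqrt2$, where $X_1,\dots,X_4$ and the $G_j$ are independent standard normal variables. With linear kernels and large samples, screening keeps exactly the inactive features. Their exact equicorrelated knockoffs have covariance with $Y$ reduced by the factor $(s_0-1)/(s_0+1)$. All $W_j$ are therefore positive with probability tending to one, and the FDR tends to one.

When exact knockoffs are available, a short argument removes $\mathcal E$.

**Proposition 4.1.** *Let $|\mathcal S|\le k$, and suppose exact model-X knockoffs can be generated for every set of at most $s_0+k$ features. Let $W_j^A$ be the statistic obtained from knockoffs for $\widehat{\mathcal S}_0\cup A$. Then knockoff+ at level $\alpha/1.93$, applied to $(\min_{A\in\mathcal A}W^A_j)_{j\in\widehat{\mathcal S}_0}$, has FDR at most $\alpha$ for every screening rule.*

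Our main result needs neither $\mathcal E$ nor a knockoff sampler, and it also guarantees power. For $0<\alpha<1$, put

$$t=\log(|\mathcal A|/\alpha),\qquad t_b=t+nb^2,\qquad \widehat{\mathcal S}(\alpha)=\widehat{\mathcal S}^{\lambda}\ \text{ with }\ \lambda=\sqrt{t/2}+b\sqrt n.$$

**Theorem 4.2.** *Under Assumption 1, the following statements hold for every feature law.*

*(a) $\mathrm{FDR}\le\mathbb P\big(\widehat{\mathcal S}(\alpha)\not\subseteq\mathcal S\big)\le\alpha$.*

*(b) There is a universal $C$ such that $\mathbb P\big(\mathcal S(\Delta)\subseteq\widehat{\mathcal S}(\alpha)\big)\ge1-\alpha$ whenever*

$$\Delta\ge C\,\frac{t_b+N^{3/4}(Mt_b)^{1/8}}{n}.\tag{1}$$

*In particular, if every active feature has a signal satisfying (1), then $\widehat{\mathcal S}(\alpha)=\mathcal S$ with probability at least $1-2\alpha$.*

For $b=0$, solving (1) for $n$ gives the sample size in the abstract. The threshold cannot be substantially lowered, even if only FDR control is required.

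**Theorem 4.3.** *Let $p\ge4k$, $0<\alpha<1/4$, $Y\in\{-1,1\}$ and $\Phi(y)=y/2$. Let $\widehat{\mathcal S}$ be any procedure, possibly randomized, whose FDR is at most $\alpha$ whenever $X$ has full support on $\{1,\dots,K\}^p$ and at most $k$ features are active. Then there are a law with $|\mathcal S|\le k$ and a feature $j$ such that*

$$\omega_j\ge c\,\min\Big\{1,\ \frac{t+N^{3/4}\big(M\log(p/\alpha)\big)^{1/8}}{n}\Big\},\qquad \mathbb P(\widehat{\mathcal S}\ne\emptyset)\le2\alpha+\frac14,$$

*where $c>0$ is universal.*

We add three remarks.

(i) Since $t\le2k\log(p/\alpha)$, the upper and lower thresholds for categorical features, capped at one, differ by a factor $O(k^{1/8})$. They agree up to constants if $k$ is fixed, if $\alpha\le p^{-k}$, or if $t\ge N$. We do not close the gap in the other cases.

(ii) Part (b) allows arbitrarily weak active features. They may be missed, but they affect neither validity nor the guarantee for the strong ones.

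(iii) To save computation, one may run the procedure on a set $\widehat{\mathcal S}_0$ screened from an independent sample. Theorem 4.2 then holds conditionally on $\mathcal E$, with $s_0$ in place of $p$ and still without a feature model.

## 5 APPLICATIONS

We give three consequences of the theorems. We report no numerical experiments.

### 5.1 Interactions among binary features

Let $K=2$, $p\ge4k$ and $\log p=n^{o(1)}$. Fix $\alpha<1/4$, $\epsilon>0$ and a sufficiently small constant $\Delta$. For large $n$, all signals of size $\Delta$ are found with probability at least $1-\alpha$ if $k\le(7/6-\epsilon)\log_2n$. No procedure controlling the FDR has this guarantee if $k\ge(7/6+\epsilon)\log_2n$. The boundary lies beyond $k=\log_2n$, where the cell means begin to outnumber the observations.

### 5.2 Features with many levels

Fix $k$ and $\alpha<1/4$, and let $K$ and $p$ grow with $K^k\le n$. The optimal signal threshold, capped at one, has order

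$$\{\log p+K^{7k/8}(\log p)^{1/8}\}/n.$$

### 5.3 Continuous features

Let $X$ have any law on $[0,1]^p$, and suppose that $\|m(x)-m(x')\|\le\Gamma\max_{j\in\mathcal S}|x_j-x_j'|$ for a known $\Gamma$. Use $K=\lceil n^{1/(k+2)}\rceil$ equal bins and $b=\Gamma/K$. The FDR is at most $\alpha$ for every $n\ge4$. Since $N^{3/4}(Mt_b)^{1/8}\le N+t_b$, condition (1) holds for

$$\Delta\ge C_{k,\Gamma}\{\log(p/\alpha)/n+n^{-2/(k+2)}\}.$$

We do not claim that this last rate is optimal.

# Supplementary Material

Section A states the published inequalities that we use, and Section B contains the proofs.

## A PROBABILITY TOOLKIT

**(T1)** (Hoeffding, 1963.) Let $Z$ be a sum of independent variables with ranges of lengths $a_i$. Each one-sided deviation of $Z$ from its mean by more than $x(\sum a_i^2)^{1/2}$ has probability at most $e^{-2x^2}$. If the summands lie in $[0,1]$, then $\mathbb P(Z\le\mathbb EZ/2)\le e^{-\mathbb EZ/8}$. We use the first bound with $\langle\Phi(Y),r\rangle$, whose range has length at most $\|r\|$.

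**(T2)** (Pinelis, 1994, Theorem 3.5.) If $\varepsilon_1,\dots,\varepsilon_q\in\mathcal H$ are independent and centred, with norms at most one, then $\mathbb P(\|\sum\varepsilon_l\|^2\ge qx)\le2e^{-x/2}$. Integration gives $\mathbb E\exp\{\|\sum\varepsilon_l\|^2/(4q)\}\le3$.

**(T3)** (McDiarmid and Reed, 2006.) Let $Z\ge0$ be a function of independent variables, and let $Z_i$ be its infimum over the $i$th variable. If $Z-Z_i\le1$ and $\sum_i(Z-Z_i)\le aZ$, then

$$\mathbb P(Z\le\mathbb EZ-x)\le\exp\{-x^2/(2a\,\mathbb EZ+2x/3)\}.$$

**(T4)** (Katsevich and Sabatti, 2019.) If $V_r^+$ and $V_r^-$ count the positive and negative terms among the first $r$ of a sequence of independent fair signs, then $\mathbb E\sup_rV_r^+/(1+V_r^-)\le1.93$.

## B PROOFS

### Proof of Lemma 3.1

Write $U(x)$ and $V(x)$ for the $A$-cell and the $\mathcal S$-cell of $x$, and let $U_i,V_i$ be those of $X^i$. Each takes at most $N$ values. Define

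$$w(x,x')=\|m(x)-m(x')\|^2\,\mathbf 1\{V(x)\ne V(x')\}\in[0,1].$$

A *chain* is a tuple $(i_1,i_2,i_3,i_4)$ of distinct indices with

$$U_{i_1}=U_{i_2},\qquad V_{i_3}=V_{i_1},\qquad V_{i_4}=V_{i_2}.$$

Its weight is $w(X^{i_1},X^{i_2})$. Let $Z$ be the largest total weight of a family of chains with disjoint index sets.

*Step 1: the mean of $Z$.* Put $\epsilon=\min(1/n,\Delta/N)/10$. For the analysis only, we split cells into pieces of equal probability, a device related to that of Diakonikolas and Kane (2016).

Attach two independent uniform variables to each observation. Use the first to divide each $A$-cell $u$, of probability $\pi_u>0$, into $\lfloor\pi_u/\epsilon\rfloor$ pieces of probability $\epsilon$ and a remainder. Let $\rho(u)=\epsilon\lfloor\pi_u/\epsilon\rfloor/\pi_u$ be the fraction covered by pieces. Use the second variable to divide the $\mathcal S$-cells in the same way, with covered fractions $\rho'(v)$. Then

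$$\mathbb E[1-\rho(U(X))]\le N\epsilon,\qquad \mathbb E[1-\rho'(V(X))]\le N\epsilon.$$

Call a chain *fine* if each of its three defining pairs shares a piece of the corresponding cell. Let $X,X'$ be conditionally independent copies given their common $A$-cell $U$. Since $U$ is a function of $X_A$,

$$\mathbb Ew(X,X')\ge2\,\mathbb E\|m(X)-\mathbb E[m(X)\mid U]\|^2-b^2\ge\tfrac32\Delta.$$

Observations 1 and 2 share a piece of cell $u$ with probability $\epsilon\pi_u\rho(u)$. Given this event, they are independent with the law of $X$ given $U=u$. Observations 3 and 4 each fall in a prescribed piece with probability $\epsilon$. Hence

$$\begin{aligned}\mathbb E\big[w(X^1,X^2)\mathbf 1\{(1,2,3,4)\text{ is fine}\}\big]&=\epsilon^3\,\mathbb E\big[w(X,X')\rho(U)\rho'(V(X))\rho'(V(X'))\big]\\&\ge\epsilon^3(\tfrac32\Delta-3N\epsilon)\ \ge\ \epsilon^3\Delta.\end{aligned}$$

The members of a fine chain occupy at most five pieces. Given these members, the other observations avoid all those pieces with probability at least $1-5n\epsilon\ge1/2$. In that case the chain is a connected component of the graph that joins observations sharing a piece.

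Distinct components are disjoint, and a component of size four has 24 orderings. Taking the heaviest chain in each such component gives

$$\mathbb EZ\ge\tfrac12\binom n4\epsilon^3\Delta\ge J/512000,$$

where we used $\binom n4\ge(n/4)^4$.

*Step 2: concentration.* Fix an optimal family. Changing $X^i$ destroys at most the chain containing $i$. Thus $Z-Z_i$ is at most the weight of that chain, and is zero if there is none. It follows that $Z-Z_i\le1$ and $\sum_i(Z-Z_i)\le4Z$. By (T3),

$$\mathbb P(Z\le\mathbb EZ/2)\le e^{-\mathbb EZ/34}.$$

*Step 3: the test set.* Condition on the features, and take the pairs $(i_1,i_2)$ of positive weight in an optimal family. Both members of a pair have a companion in their $\mathcal S$-cell, so both belong to groups of step (i) with $B=\mathcal S$. These two groups are different, because the weight is positive.

Groups have at most three members, so a pair shares a group with at most four other pairs. Greedy colouring with five colours gives a subfamily of weight at least $Z/5$ in which no two pairs share a group. These pairs fall in $\mathcal T_{\mathcal S}$ independently, each with probability at least $1/9$. By (T1), those that do so have total weight at least $Z/90$, except with probability $e^{-Z/360}$.

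For two test observations $i,i'$ in the same $A$-cell,

$$\|(\Pi_A\mathbf m)_i\|^2+\|(\Pi_A\mathbf m)_{i'}\|^2\ge\tfrac12\|m(X^i)-m(X^{i'})\|^2.$$

Summing over the disjoint pairs gives $\|\Pi_A\mathbf m\|^2\ge\mathbb EZ/360$, except with probability $2e^{-\mathbb EZ/720}$. Step 1 completes the proof. ∎

### Proof of Theorem 3.2

First, $I=\min(J,J^2/M)$. Indeed, if $n\Delta\le N$, then $J\le n\Delta\le M$ and both expressions equal $J^2/M$. Otherwise $M=N$ and both equal $n\Delta$.

Set $c_1=(c_0/30)^2$ and $s=c_1I$. Fix $A\in\mathcal A$ that omits an element of $\mathcal S(\Delta)$, and take $B=\mathcal S$. Since $b^2\le c_1\Delta$, Lemma 3.1 shows that $\sigma=\|\Pi_A\mathbf m\|$ satisfies $\sigma^2\ge c_0J$, except with probability $2e^{-s}$. Condition on features and a test set for which this holds. Then $b\sqrt n\le\sqrt s\le\sigma/4$.

Let $\varepsilon_i=\Phi(Y^i)-m(X^i)$. These variables are conditionally independent and centred, with norms at most one. For an $\mathcal S$-cell $v$ with at least two observations, let $T_v$ and $R_v$ be its test and reference sets. There are at most $M$ such cells, and $|T_v|\le|R_v|$. We can write

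$$h=\mathbf m+d+e,\qquad \|d_i\|\le b,\qquad e_i=|R_v|^{-1}\sum_{l\in R_v}\varepsilon_l\quad(i\in T_v).$$

Put $g=\Pi_A\mathbf m$ and $r=\Pi_Ah$. Each of the next three bounds fails with probability at most $e^{-s}$.

1. We have $\|e\|^2\le\sum_v|R_v|^{-1}\|\sum_{l\in R_v}\varepsilon_l\|^2$. Thus (T2) gives $\mathbb E\exp(\|e\|^2/4)\le3^M$, and Markov's inequality gives $\|e\|^2\le5M+4s$.

2. In $\langle g,e\rangle$, the coefficient of $\varepsilon_l$ for $l\in R_v$ is $|R_v|^{-1}\sum_{i\in T_v}g_i$. The squared norms of these coefficients sum to at most $\sum_v(|T_v|/|R_v|)\sum_{i\in T_v}\|g_i\|^2\le\sigma^2$. By (T1), $\langle g,e\rangle\ge-\sigma\sqrt s$.

3. The vector $r$ depends on the reference responses only. Conditioning on them and using (T1) gives $\sum_{i\in\mathcal T_{\mathcal S}}\langle\varepsilon_i,r_i\rangle\ge-\sqrt s\,\|r\|$.

When all three hold,

$$\langle\mathbf m,r\rangle=\langle g,h\rangle\ge\sigma^2-\sigma b\sqrt n-\sigma\sqrt s\ge\sigma^2/2,$$

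so $r\ne0$. Also,

$$\|r\|\le\sigma+3\sqrt s+\sqrt{5M}\le5\max(\sigma,\sqrt M).$$

Therefore

$$\widehat W(A,\mathcal S)\ge\tfrac1{10}\min(\sigma,\sigma^2/\sqrt M)-\sqrt s\ge\tfrac{c_0}{10}\sqrt I-\sqrt s=2\sqrt s>\lambda.$$

The failure probability for this $A$ is at most $5e^{-s}$. A union bound over $A$ finishes the proof. ∎

### Proof of Proposition 4.1

Condition on the first subsample, and write $\underline W_j=\min_AW_j^A$. The set $\widehat{\mathcal S}_0\cup\mathcal S$ contains all active features. Swapping inactive columns with their knockoffs for this set therefore preserves the joint law with the responses. Given their absolute values, the nonzero inactive $W_j^{\mathcal S}$ thus have independent fair signs.

Let $V^\pm(x)$ count the inactive $j\in\widehat{\mathcal S}_0$ with $\pm W_j^{\mathcal S}\ge x$. If the filter makes $R>0$ selections at threshold $T$, then its definition and $\underline W_j\le W_j^{\mathcal S}$ give

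$$\frac{\alpha R}{1.93}\ge1+|\{j:\underline W_j\le-T\}|\ge1+V^-(T).$$

At most $V^+(T)$ selections are false. Hence $\mathrm{FDP}_{\mathcal S}\le(\alpha/1.93)\sup_{x>0}V^+(x)/(1+V^-(x))$, and (T4) applies. ∎

### Proof of Theorem 4.2

(a) Fix $B$, and condition on the features, the test set and the reference responses. Then $r=\Pi_{\mathcal S}h$ is fixed. With $\mathbf m=(m(X^i))_{i\in\mathcal T_B}$, the numerator of $\widehat W(\mathcal S,B)$ has mean

$$\langle\mathbf m,r\rangle=\langle\Pi_{\mathcal S}\mathbf m,r\rangle\le b\sqrt n\,\|r\|.$$

By (T1), $\mathbb P(\widehat W(\mathcal S,B)>\lambda)\le e^{-t}$. With probability at least $1-\alpha$, we therefore have $\max_B\widehat W(\mathcal S,B)\le\lambda$. On this event, the choice $A=\mathcal S$ gives $\widehat\omega_j\le\lambda$ for all $j\notin\mathcal S$.

(b) We may assume $\Delta\le1$, since $\mathcal S(\Delta)$ is otherwise empty. Take $C=4/c_1$. Then (1) gives $c_1I\ge4t_b$, while $\lambda^2\vee nb^2\le2t_b$. By Theorem 3.2, the failure probability is at most $5|\mathcal A|e^{-4t}=5\alpha e^{-3t}\le\alpha$, because $t\ge\log2$. ∎

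### Proof of Theorem 4.3

*Step 1: a reduction.* The bound $\mathbb E\,\mathrm{FDP}_S\le\alpha$ extends to every law and every $S\in\mathcal A$ with $Y\perp X\mid X_S$. To see this, extend the conditional law of $Y$ given $X_S$ to all cells, and mix the feature law with a small multiple of the uniform law. The new law has full support and its active set is contained in $S$. Then let the mixing weight tend to zero.

Now let $\mathbb Q_0,\dots,\mathbb Q_q$ be laws of the data, and let $S_0,\dots,S_q$ be sets with $\mathbb E_i\mathrm{FDP}_{S_i}\le\alpha$ for all $i$ and $S_i\cap S_0=\emptyset$ for $i\ge1$. Suppose that the likelihood ratios $\mathcal L_i=d\mathbb Q_i/d\mathbb Q_0$ satisfy

$$\mathbb E_0\mathcal L_i\mathcal L_{i'}=1\quad(i\ne i'),\qquad \log\mathbb E_0\mathcal L_i^2\le\tfrac1{64}\log(q/\alpha).\tag{2}$$

Their average has variance at most $\{(q/\alpha)^{1/64}-1\}/q\le1/(64\alpha)$ under $\mathbb Q_0$. Since $\mathbb E_0\mathrm{FDP}_{S_0}^2\le\alpha$, Cauchy–Schwarz gives $q^{-1}\sum_{i\ge1}\mathbb E_i\mathrm{FDP}_{S_0}\le\alpha+1/8$. Disjointness gives $\mathbf 1\{\widehat{\mathcal S}\ne\emptyset\}\le\mathrm{FDP}_{S_0}+\mathrm{FDP}_{S_i}$. Hence

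$$q^{-1}\sum_{i=1}^q\mathbb Q_i(\widehat{\mathcal S}\ne\emptyset)\le2\alpha+\tfrac18.\tag{3}$$

*Step 2: the term $t/n$.* Let $X$ be uniform on two levels per feature, coded as $\pm1$. Under $\mathbb Q_0$, let $Y$ be an independent fair sign, with $S_0=\emptyset$. For each of the $q=\binom pk$ sets $S_i$ of size $k$, let $\mathbb E_i[Y\mid X]=\vartheta\prod_{j\in S_i}X_j$.

Distinct products are orthogonal, and $\mathbb E_0\mathcal L_i^2=(1+\vartheta^2)^n$. Thus (2) holds with $\vartheta^2=1\wedge\{\log(q/\alpha)/(64n)\}$. Each active feature has $\omega_j=\vartheta^2/4$. Since $|\mathcal A|\le(k+1)q\le q^2$, inequality (3) proves the conclusion with a signal of order $(n\wedge t)/n$.

*Step 3: two random tables with three equal moments.* Describe the law of two signs $(\xi,Y)$ by $(a_1,a_2,a_3)=(\mathbb E\xi,\mathbb EY,\mathbb E\xi Y)$. Its probabilities are $(1+a_1\xi+a_2y+a_3\xi y)/4$. Let $a=1/4$, let $\eta_1,\eta_2$ be fair signs, and let $\zeta$ be uniform on $\{0,1\}$, all independent. Define two priors on $(a_1,a_2,a_3)$:

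$$\nu_0:\ (a\eta_1,\ a\zeta\eta_2,\ a^2\zeta\eta_1\eta_2),\qquad \nu_1:\ (\sqrt2a\zeta\eta_1,\ a\zeta\eta_2,\ a^2\eta_1\eta_2/\sqrt2).$$

Every table from $\nu_0$ makes $\xi$ and $Y$ independent. Every table from $\nu_1$ has $\mathrm{Cov}(\xi,Y)^2=a^4/2=1/512$.

Among monomials of degree one to three, only $a_1^2,a_2^2,a_3^2$ and $a_1a_2a_3$ have nonzero means. Under both priors these means are $a^2,a^2/2,a^4/2$ and $a^4/2$. Let $Q_{0,r}$ and $Q_{1,r}$ be the mixture laws of $r$ draws from one random table. It follows that $Q_{0,r}=Q_{1,r}$ for $r\le3$.

All table entries are positive. They are at least $7/64$ under $\nu_0$ and at most $7/16$ under $\nu_1$. Hence $\chi^2(Q_{1,r}\|Q_{0,r})\le4^r$ for every $r$.

*Step 4: hiding the tables.* Following Canonne et al. (2018), we place informative light strata among uninformative heavy ones. We also hide the informative coordinate among many candidates.

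Assume $N\ge6$. Put $L=K^{k-1}\lfloor K/2\rfloor-1\ge N/6$, $M_1=n\wedge L$ and $t'=\log(p/\alpha)$. Encode a stratum $U\in\{0,\dots,L\}$ as $(U',U'')$, where $U'$ consists of $k-1$ coordinates with $K$ levels and $U''$ has $\lfloor K/2\rfloor$ levels. The features are as follows.

- The first $k$ features are $(U',U'')$. They form $S_0$.
- The next $k-1$ features are a copy of $U'$.
- Each of the remaining $q=p-2k+1\ge p/2$ features is $X_j=(U'',\xi_j)$ for a sign $\xi_j$, and so has at most $K$ levels.

For each of these last features, let $S_j$ consist of $j$ and the copy of $U'$. It has size $k$ and is disjoint from $S_0$.

For a small universal $c_2>0$, set

$$\theta=\frac{M_1}{32L},\qquad \ell=\frac1L\min\{M_1,\ c_2L^{3/4}(M_1t')^{1/8}\}\le1.$$

Stratum 0 has intensity $20n$, and in it $Y$ and all the $\xi_j$ are independent fair signs. Each other stratum is independently *heavy*, with intensity 1, with probability $\theta$. Otherwise it is *light*, with intensity $\ell$. The law of $U$ is proportional to the intensities.

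Under prior 0, draw independently in each stratum $u\ge1$ a mean $a\zeta\eta_2$ for $Y$ and a mean $\pm a$, with a fair sign, for each $\xi_j$. Given these parameters and $U$, all these signs are independent. Thus each table $(\xi_j,Y)$ has prior $\nu_0$, and $Y\perp X\mid X_{S_0}$.

Prior $j$ is the same, except that the table of $(\xi_j,Y)$ in each light stratum is drawn from $\nu_1$. Under it, $Y\perp X\mid X_{S_j}$.

Call the parameters *good* if at most $M_1/2$ strata are heavy. By Markov's inequality, this has probability at least $15/16$. For good parameters, the total intensity is at most $22n$, and the light strata have probability at least $\ell L/(44n)$.

Under prior $j$, we have $\mathbb E[m(X)\mid X_{-j}]=\mathbb E[m(X)\mid U]$. In a light stratum, Cauchy–Schwarz gives $\mathrm{Var}(m(X)\mid U)\ge\mathrm{Cov}(\xi_j,Y\mid U)^2/4$. Good parameters therefore satisfy

$$\omega_j\ge\frac{\ell L}{2048\cdot44\,n}.\tag{4}$$

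*Step 5: the likelihood ratios.* Observe in each stratum an independent Poisson number of draws, with mean equal to its intensity. If there are at least $n$ draws in total, give $n$ of them, chosen in uniformly random order, to the procedure. Otherwise select nothing.

Given the parameters and a total count of at least $n$, the chosen draws are i.i.d. The modified procedure therefore keeps the FDR bound. By Chebyshev's inequality in stratum 0, there are too few draws with probability at most $20n/(19n)^2<1/16$.

Let $\mathbb Q_0$ and $\mathbb Q_j$ be the mixture laws in this experiment, and let $\mathcal D$ consist of the stratum counts and the responses. The law of $\mathcal D$ is the same under all priors, because $a_2$ has the same law under $\nu_0$ and $\nu_1$.

Under $\mathbb Q_0$, the columns $\xi_j$ are independent given $\mathcal D$, with laws depending only on the counts. Passing to $\mathbb Q_j$ changes the conditional law of column $j$ alone. So $\mathcal L_j$ is a function of $\mathcal D$ and that column, and $\mathbb E_0[\mathcal L_j\mid\mathcal D]=1$. This proves the first part of (2).

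Write $P_x(r)=e^{-x}x^r/r!$. By Step 3, the chi-square divergence in one stratum is at most

$$\sum_{r\ge4}\frac{P_\ell(r)^2}{\theta P_1(r)}\,\chi^2(Q_{1,r}\|Q_{0,r})\le\frac e\theta\sum_{r\ge4}\frac{(4\ell^2)^r}{r!}\le\frac{e^5\ell^8}{\theta}.$$

The strata are independent, so

$$\log\mathbb E_0\mathcal L_j^2\le32e^5L^2\ell^8/M_1\le32e^5c_2^8\,t'.$$

Since $\log(q/\alpha)\ge t'/2$, a small enough $c_2$ gives the second part of (2).

By (3), the original procedure makes a selection with average probability at most $2\alpha+3/16$ under the alternative priors. Good parameters have prior probability at least $15/16$. Some good parameter therefore has selection probability at most $2\alpha+1/4$. By (4), its signal is at least a universal constant times $(M\wedge G)/n$, where $G=N^{3/4}(Mt')^{1/8}$.

*Step 6: combining the constructions.* If $N<6$, then $G\le6t$ and Step 2 suffices. If $G>M$ and $M=N$, then $t'>N$, so $G\le t'\le t$ and Step 2 again suffices. In all other cases $M\wedge G=n\wedge G$. The larger of the signals from Steps 2 and 5 is then at least a universal constant times $\min\{1,(t+G)/n\}$. ∎
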